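# Polynomial-time estimation of lattice Boltzmann machines from any fixed random fraction of their units

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudolikelihood estimates a fully visible Boltzmann machine consistently without the partition function. We extend this to machines in which almost all units are hidden. Consider a nearest-neighbour machine on a periodic lattice of dimension $d\ge2$, with bounded biases and with weights whose magnitudes lie between two positive constants. Each unit is made visible independently with a fixed probability $\rho>0$, and the other units are never observed. We show that, with high probability over the visible set, all weights and biases can be estimated in polynomial time from polynomially many independent samples, up to sign flips of the hidden units. No assumption of high temperature, positive weights or generic parameters is needed. For suitable periodic visible sets of arbitrarily small density, logarithmically many samples suffice. The constants and exponents depend on $d$, $\rho$ and the bounds on the parameters.

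## 1 Introduction

Let $G$ be a known graph on $N$ units with maximum degree at most $\Delta$, and let $\mathbf x\in\{-1,+1\}^N$ follow the Boltzmann machine (Ackley et al., 1985)

$$P(\mathbf x)=\frac1Z\exp\Big(\sum_{ij\in G}m_{ij}x_ix_j+\sum_i b_ix_i\Big).\tag{1}$$

We assume throughout that, for known constants $0<\alpha\le\beta$,

$$\alpha\le|m_{ij}|\le\beta\ \text{ on every edge},\qquad |b_i|\le\beta\ \text{ at every unit}.\tag{2}$$

The data are $T$ independent observations of the subvector $\mathbf x_V$, where $V$ is the set of visible units. Changing the sign of a hidden unit does not affect the data. We therefore measure the error of an estimate by

$$\mathrm{err}=\min_{\boldsymbol\varepsilon}\ \max\Big\{\max_{ij\in G}|\hat m_{ij}-\varepsilon_i\varepsilon_jm_{ij}|,\ \max_i|\hat b_i-\varepsilon_ib_i|\Big\},\tag{3}$$

where the signs $\varepsilon_i=\pm1$ equal $+1$ on $V$.

When every unit is visible, $Z$ can be avoided by pseudolikelihood (Besag, 1975). Hyvärinen (2006) proved that this is consistent, and left the extension to hidden units open. Fully visible machines of bounded degree are now known to be efficiently learnable at any temperature, that is, for any fixed $\beta$ (Vuffray et al., 2016; Klivans and Meka, 2017). With hidden units, however, the conditional probability of one visible unit given the others is itself a ratio of partition functions over the hidden network. On general graphs, even distinguishing two given models with hidden units is computationally hard (Bogdanov et al., 2008).

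Efficient methods are known for trees (Mossel and Roch, 2006), for well-separated hidden units (Bresler et al., 2013), and for locally tree-like graphs with decaying correlations (Anandkumar and Valluvan, 2013). Others require positive weights and small Markov blankets for the visible units (Bresler et al., 2019), or three conditionally independent observations of each hidden unit (Chaganty and Liang, 2014). Entries that go missing independently in each observation can also be handled (Goel et al., 2019), but then no unit is permanently hidden. For partially observed, translation-invariant lattice fields, consistency is known for maximum likelihood, which requires the partition function (Comets and Gidas, 1992).

None of these results gives an efficient estimator for a strongly coupled lattice in which, say, 99% of the units are never seen. We give one. On a periodic lattice of dimension $d\ge2$, any fixed random fraction of the units suffices to estimate every machine satisfying (2) in polynomial time (Theorem 2). The method reconstructs the joint distribution of each unit and its neighbours by linear least squares, and then maximizes the ordinary concave pseudolikelihood.

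## 2 Pseudolikelihood of the complete machine

For a set $A$ of units, $\partial A$ is the set of units outside $A$ with a neighbour in $A$, and $\bar A=A\cup\partial A$. We write $N[i]$ for the unit $i$ together with its neighbours. The norm $\|\cdot\|$ of an array is the sum of the absolute values of its entries, and $\|\cdot\|_2$ is the Euclidean norm of its entries. In Sections 2 and 3, $c$ and $C$ are positive constants that depend only on $\Delta,\alpha,\beta$ and may change from line to line. Running time counts operations on real numbers, including elementary functions.

We use two standard properties of (1). First, the law of $\mathbf x_A$ given $\mathbf x_{A^c}$ depends only on $\mathbf x_{\partial A}$. Second, the mean of $x_i$ given all other units is $\tanh(\mathbf m_i^T\mathbf x+b_i)$, where $\mathbf m_i$ holds the weights at $i$. The argument of this $\tanh$ is at most $(\Delta+1)\beta$ in absolute value. Hence any configuration of any $k$ units has probability at least $c^k$.

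Suppose we have a real array $\hat P_i$ that approximates the law $P_i$ of $\mathbf x_{N[i]}$. The corresponding term of the pseudolikelihood is

$$\hat J_i(\mathbf m_i,b_i)=\sum_{\mathbf x_{N[i]}}\hat P_i(\mathbf x_{N[i]})\big[x_i(\mathbf m_i^T\mathbf x+b_i)-\log\cosh(\mathbf m_i^T\mathbf x+b_i)\big].\tag{4}$$

We maximize it over the box in which all its parameters lie in $[-\beta,\beta]$. The following is a quantitative form of the argument of Hyvärinen (2006).

**Proposition 1** *If $\|\hat P_i-P_i\|\le\zeta$, every maximizer of (4) is within $C\zeta$ of the true parameters. If $\zeta\le c$, projected gradient ascent converges to the maximizer at a geometric rate depending only on $\Delta$ and $\beta$.*

Proof: Let $J_i$ be (4) with $P_i$ in place of $\hat P_i$. Its gradient vanishes at the true value $\theta$, by the formula for the conditional mean. Its Hessian is $-E\{\bar{\mathbf x}\bar{\mathbf x}^T\cosh^{-2}(\mathbf m_i^T\mathbf x+b_i)\}$, where $\bar{\mathbf x}$ lists the states of the neighbours and a constant 1. All local configurations have probability at least $c$, so the Hessian lies between $-CI$ and $-cI$ on the box. The gradient and Hessian of $\hat J_i-J_i$ are bounded by $C\zeta$. A maximizer $\hat\theta$ thus satisfies

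$$0\le\hat J_i(\hat\theta)-\hat J_i(\theta)\le-c\|\hat\theta-\theta\|_2^2+C\zeta\|\hat\theta-\theta\|_2,$$

which proves the first claim. For small $\zeta$, the function $\hat J_i$ is smooth and strongly concave with bounded condition number, which proves the second. ∎

It remains to estimate $P_i$, although typically none of the units in $N[i]$ is visible.

## 3 Consistency proof

In this section the graph is arbitrary. We first identify sets whose boundary can be read from their visible units.

Fix a set $A$ and mark the visible units of $\bar A$. Then apply the following rule repeatedly:

> If $y\in A$ is marked and has exactly one unmarked neighbour $z$, mark $z$.

We say that $y$ *forces* $z$. We call $A$ *transparent* if some sequence of such steps marks all of $\bar A$. A finite union of transparent sets is transparent: we run their sequences one after another, skipping steps whose target is already marked.

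**Proposition 2** *Let $A$ be transparent. For every function $f$ of $\mathbf x_{\partial A}$ there is a function $g$ of $\mathbf x_{V\cap\bar A}$ such that*

$$E\{g\mid\mathbf x_{A^c}\}=f,\qquad\max|g|\le C^{|\bar A|}\max|f|.\tag{5}$$

Proof: Let $y_t$ force $z_t$ at step $t=1,\dots,\ell$. No unit forces twice, since after forcing it has no unmarked neighbours. Put $Y_t=\{y_1,\dots,y_t\}$, and let $O_t$ be the set of units outside $Y_t$ that are marked after step $t$. Then

$$O_0=V\cap\bar A,\qquad O_t=(O_{t-1}\setminus\{y_t\})\cup\{z_t\},\qquad\partial A\subset O_\ell.$$

Sum (1) over the units in $Y_{t-1}$. This creates a factor that depends only on $\partial Y_{t-1}\subset O_{t-1}$, and in particular not on $z_t$. All neighbours of $y_t$ other than $z_t$ lie in $Y_{t-1}\cup O_{t-1}$. Therefore, with $m=m_{y_tz_t}$,

$$E\{x_{y_t}\mid\mathbf x_{Y_t^c}\}=\tanh(h+mx_{z_t}),$$

where $h$ depends only on the units in $O_{t-1}\setminus\{y_t\}$. This conditional mean is an average of means given all other units, so $|h\pm m|\le(\Delta+1)\beta$. The two values $\nu_\pm=\tanh(h\pm m)$ thus differ by at least $2\alpha\cosh^{-2}((\Delta+1)\beta)$. It follows that

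$$\xi=\frac{2x_{y_t}-\nu_+-\nu_-}{\nu_+-\nu_-}$$

is a function of $\mathbf x_{O_{t-1}}$ with $|\xi|\le C$ and $E\{\xi\mid\mathbf x_{Y_t^c}\}=x_{z_t}$.

Any function $g_t$ of $\mathbf x_{O_t}$ is affine in $x_{z_t}$. Replacing $x_{z_t}$ by $\xi$ gives a function $g_{t-1}$ of $\mathbf x_{O_{t-1}}$ with $E\{g_{t-1}\mid\mathbf x_{Y_t^c}\}=g_t$ and $\max|g_{t-1}|\le C\max|g_t|$. Start from $g_\ell=f$ and take $g=g_0$. Since $Y_1\subset\dots\subset Y_\ell\subset A$, iterated conditioning gives (5). ∎

The function $g$ depends on the unknown parameters, so it is not yet an estimator. We can do without knowing it when three transparent sets meet at a hidden unit.

A *tripod* at $j$ consists of transparent sets $A,A',F$ and two further sets $U,U'$ such that:

- (T1) $j\in\partial A\cap\partial A'\cap\partial F$.
- (T2) $\bar A\subset U$, $\bar A'\subset U'$, $U\cap U'=\{j\}$, and $U\cup U'$ is disjoint from $F$.
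- (T3) Every unit of $U$ with a neighbour outside $U$ belongs to $\partial F$, and likewise for $U'$.

Thus $F$ is a wall around two rooms $U$ and $U'$, which have only $j$ in common. The *window* of the tripod is $W_j=U\cup U'\cup\bar F$, and its *size* is $|W_j|$.

Consider a tripod of size at most $K$ at a hidden unit $j$. Let $O$ be a set of at most $(\Delta+1)K$ units that contains $V\cap W_j$ but not $j$. Suppose we know an array $\hat P$ within a known distance $\eta>0$ of the law of $\mathbf x_O$, in the norm $\|\cdot\|$. We now add $j$ to $O$.

Put

$$\mathbf a=\mathbf x_{O\cap U},\qquad\mathbf a'=\mathbf x_{O\cap U'},\qquad\mathbf w=\mathbf x_{V\cap\bar F},\qquad\mathbf r=\mathbf x_{O\setminus U}.$$

Let $\mathbf p$ be the law of $\mathbf a$, written as a column vector. Let $P_{\mathbf w}$ be the matrix with entries $P(\mathbf a,\mathbf a',\mathbf w)$, with rows indexed by $\mathbf a$ and columns by $\mathbf a'$. The vector $\mathbf w$ may share units with $\mathbf a$ or $\mathbf a'$, in which case incompatible values have probability zero. Hats denote the same arrays computed from $\hat P$. The procedure has three steps.

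1. For each value $\mathbf a_0$ of $\mathbf a$, minimize over square matrices $X,X'$ the quadratic function
$$\sum_{\mathbf w}\|X\hat P_{\mathbf w}-\hat P_{\mathbf w}X'^T\|_2^2+(\mathbf 1^TX\hat{\mathbf p})^2+\big((X\hat{\mathbf p})(\mathbf a_0)-1\big)^2+\eta^2\big(\|X\|_2^2+\|X'\|_2^2\big).\tag{6}$$
Keep the triple $(\mathbf a_0,X,X')$ with the smallest value.
2. Compute $\hat\mu_k=\mathbf 1^TX^k\hat{\mathbf p}$ for $k=2,3$, and the roots $\hat\lambda_+,\hat\lambda_-$ of $\lambda^2-(\hat\mu_3/\hat\mu_2)\lambda-\hat\mu_2=0$.
3. For $s=\pm1$, output
$$\hat P(\cdot,\mathbf r,s)=\frac{(X-\hat\lambda_{-s}I)\hat P(\cdot,\mathbf r)}{\hat\lambda_s-\hat\lambda_{-s}}.\tag{7}$$

**Proposition 3** *There is a constant $C_1>1$ with the following property. If $\eta\le C_1^{-K}$, the array (7) is within $C_1^K\eta$ of the law of $(\mathbf x_O,x_j)$ or of the law of $(\mathbf x_O,-x_j)$. It is computed in at most $C_1^K$ operations.*

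Proof: Write $u\lesssim v$ for $u\le C^Kv$, and $u\approx v$ for $\|u-v\|\lesssim\eta$. All arrays have at most $C^K$ entries. This gives the running time, and it makes the choice of norm immaterial.

*The equations have a bounded exact solution.* For a configuration $\tau$ of $\partial A$, let $\kappa_\tau$ be the conditional law of $\mathbf x_{O\cap\bar A}$ given $\tau$. Let $g_\tau$ be the function that Proposition 2 assigns to the indicator of $\tau$, regarded as a vector indexed by $\mathbf x_{O\cap\bar A}$. Then $g_\tau^T\kappa_{\tau'}$ is 1 if $\tau=\tau'$ and 0 otherwise. The matrix $\sum_\tau\tau_j\kappa_\tau g_\tau^T$ therefore maps each $\kappa_\tau$ to $\tau_j\kappa_\tau$. Let $X_*$ be its tensor product with the identity on the remaining coordinates of $\mathbf a$.

These remaining coordinates lie outside $A$. By (T1) and (T2), so do all units of $U'$ and of $\bar F$. Conditioning on $\mathbf x_{A^c}$ thus gives

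$$(X_*P_{\mathbf w})(\mathbf a,\mathbf a')=E\{x_j1_{\mathbf a,\mathbf a',\mathbf w}\},$$

where $1_{\mathbf a,\mathbf a',\mathbf w}$ is the indicator of these values. The same construction for $A'$ gives a matrix $X_*'$ for which $P_{\mathbf w}X_*'^T$ has the same entries.

Put $\gamma(\mathbf a)=E\{(x_j-Ex_j)1_{\mathbf a}\}$. If $g$ is given by Proposition 2 for the set $A$ and $f=x_j$, then $\sum_{\mathbf a}g(\mathbf a)\gamma(\mathbf a)=\operatorname{Var}x_j\ge c$. Hence some $\mathbf a_1$ has $|\gamma(\mathbf a_1)|^{-1}\lesssim1$. The matrices

$$\frac{X_*-(Ex_j)I}{\gamma(\mathbf a_1)},\qquad\frac{X_*'-(Ex_j)I}{\gamma(\mathbf a_1)}$$

have norm $\lesssim1$. With $\mathbf a_0=\mathbf a_1$ and the true law in place of $\hat P$, they make the first three terms of (6) vanish. The minimum found in step 1 is therefore $\lesssim\eta^2$. Consequently the selected matrices satisfy $\|X\|,\|X'\|\lesssim1$ and

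$$XP_{\mathbf w}\approx P_{\mathbf w}X'^T\ \text{ for all }\mathbf w,\qquad\mathbf 1^TX\mathbf p\approx0,\qquad(X\mathbf p)(\mathbf a_0)\approx1.\tag{8}$$

*Any such solution acts as a function of $x_j$.* Let $\sigma$ be a configuration of $\partial F$, and let $\mathbf k_\sigma,\mathbf k'_\sigma$ be the laws of $\mathbf a,\mathbf a'$ given $\sigma$. By (T2) and (T3), $\mathbf a$ and $\mathbf a'$ are independent given $\sigma$. Moreover, $\mathbf k_\sigma$ depends only on the part of $\sigma$ in $U$, and $\mathbf k'_\sigma$ only on the part in $U'$.

Apply Proposition 2 to $F$ and the indicator of $\sigma$, obtaining $g_\sigma$. Since $U\cup U'$ is disjoint from $F$,

$$\sum_{\mathbf w}g_\sigma(\mathbf w)P_{\mathbf w}=P(\sigma)\,\mathbf k_\sigma\mathbf k_\sigma'^T.$$

We have $P(\sigma)\ge c^K$, so the first relation in (8) yields

$$(X\mathbf k_\sigma)\mathbf k_\sigma'^T\approx\mathbf k_\sigma(X'\mathbf k'_\sigma)^T.\tag{9}$$

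Define $\phi(\sigma)=\mathbf 1^TX\mathbf k_\sigma$ and $\phi'(\sigma)=\mathbf 1^TX'\mathbf k'_\sigma$. Multiplying (9) on the right by $\mathbf 1$ gives $X\mathbf k_\sigma\approx\phi'(\sigma)\mathbf k_\sigma$. Summing the entries then gives $\phi(\sigma)\approx\phi'(\sigma)$.

Suppose $\sigma$ and $\tilde\sigma$ agree at $j$. Since $U\cap U'=\{j\}$, some configuration $\omega$ of $\partial F$ agrees with $\sigma$ in $U$ and with $\tilde\sigma$ in $U'$. Then

$$\phi'(\sigma)\approx\phi(\sigma)=\phi(\omega)\approx\phi'(\omega)=\phi'(\tilde\sigma).$$

So there are two numbers $\lambda_+,\lambda_-$, of absolute value $\lesssim1$, such that $X\mathbf k_\sigma\approx\lambda_{\sigma_j}\mathbf k_\sigma$ for every $\sigma$. By (T3), $\mathbf k_\sigma$ is also the law of $\mathbf a$ given both $\sigma$ and $\mathbf r$. Summing over $\sigma$ with $\sigma_j=s$, with weights $P(\sigma,\mathbf r)$, we obtain

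$$XP(\cdot,\mathbf r,x_j=s)\approx\lambda_sP(\cdot,\mathbf r,x_j=s).\tag{10}$$

*The two values can be recovered.* Let $\Lambda$ be the random variable $\lambda_{x_j}$. By (8) and (10), $E\Lambda\approx0$. Subtracting $E\Lambda$ from both $\lambda_\pm$ preserves (10), so we may assume $E\Lambda=0$. Put $\mu_k=E\Lambda^k$. Again by (8) and (10), $E\{\Lambda1_{\mathbf a_0}\}\approx1$. If $C_1$ is large enough, this implies $\mu_2\ge1/4$, and hence $|\lambda_+-\lambda_-|\ge1$.

Take the expectation of $(\Lambda-\lambda_+)(\Lambda-\lambda_-)=0$, and of the same identity multiplied by $\Lambda$. This gives $\lambda_+\lambda_-=-\mu_2$ and $\lambda_++\lambda_-=\mu_3/\mu_2$. Iterating (10) shows that $\hat\mu_k\approx\mu_k$ for $k=2,3$. Both $\mu_2$ and the discriminant are bounded away from zero, so $\hat\lambda_\pm\approx\lambda_\pm$, possibly after exchanging the two labels. Finally, (10) gives

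$$(X-\lambda_{-s}I)P(\cdot,\mathbf r)\approx(\lambda_s-\lambda_{-s})P(\cdot,\mathbf r,x_j=s),$$

and comparison with (7) completes the proof. ∎

We can now assemble the estimator.

**Theorem 1** *Assume (2), and suppose that a tripod of size at most $K$ is given at every hidden unit, where $K\ge1$. For any $0<\delta<1/2$ there is an estimator that uses $O(N(KT+C^K))$ operations and satisfies*

$$\mathrm{err}\le C^K\sqrt{\frac{\log(N/\delta)}{T}}\tag{11}$$

*with probability at least $1-\delta$. With $\delta=T^{-2}$, it is strongly consistent up to sign flips of hidden units.*

Proof: Let $\Omega_i$ be the union of $N[i]$ and the windows of the hidden units in $N[i]$. It has at most $(\Delta+1)K$ units. Put

$$\eta_0=C_0^K\sqrt{\log(N/\delta)/T},\qquad\eta_t=C_1^{tK}\eta_0.$$

For a suitable constant $C_0$, Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, the empirical law of every $\mathbf x_{V\cap\Omega_i}$ is within $\eta_0$ of the true law. We work on this event. We may assume $\eta_{\Delta+1}\le C_2^{-K}$ for a large constant $C_2$. Otherwise the zero estimate satisfies (11), once $C$ is large enough.

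We first fix the sign of each hidden unit $j$. Define the array $\psi_j(\mathbf v)=E\{x_j1_{\mathbf v}\}$, where $\mathbf v$ ranges over the configurations of $V\cap W_j$. Proposition 2 gives a function $g(\mathbf v)$, bounded by $C^K$, with $E\{gx_j\}=1$. Thus $\|\psi_j\|\ge C^{-K}$, which exceeds $4\eta_{\Delta+1}$ if $C_2$ is large enough. Apply Proposition 3 with $O=V\cap W_j$. Its output gives a reference array $\hat\psi_j$ within $\eta_1$ of $\varepsilon_j\psi_j$, for some sign $\varepsilon_j$. Flipping the true machine by these signs preserves (2) and the visible law, so we may assume that all $\varepsilon_j=1$.

For each $i$, start from the empirical law on $V\cap\Omega_i$ and use Proposition 3 to add the hidden units of $N[i]$ one at a time. After adding $j$, choose the labelling of its two states for which the resulting estimate of $\psi_j$ is closer to $\hat\psi_j$. This is the correct labelling, because $\|\psi_j\|>4\eta_{\Delta+1}$. After $t$ additions the error is therefore at most $\eta_t$.

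Marginalizing gives $\hat P_i$ within $\eta_{\Delta+1}$ of $P_i$. We take $O(\log(2T))$ gradient steps on each function (4), and average the two estimates obtained for each weight. Proposition 1 gives (11). Each unit requires $O(KT)$ operations for its empirical law and gradient steps, and $C^K$ for the rest. Strong consistency follows from the Borel–Cantelli lemma. ∎

## 4 Lattices with few visible units

We now show that a sparse random visible set provides small tripods everywhere. We work first in $\mathbb Z^d$, $d\ge2$, with $\ell_1$ distance and with each site visible independently with probability $\rho\in(0,1)$. The reason tripods exist is that a rare fully visible patch can grow under the forcing rule, since its larger and larger faces keep meeting visible sites.

Let $D(z,t)$ be the set of sites at distance at most $t-1$ from $z$. Its boundary is the sphere of radius $t$. Fix an integer $L$. Call a site $y$ *good* if, for each of the $2d$ directions $u=\pm e_i$, the ball $D(y+tu,t)$ is transparent for some $1\le t\le L$. Otherwise call $y$ *bad*. Whether $y$ is good depends only on the sites within distance $2L$ of it.

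**Proposition 4** *The probability $p_L$ that a site is bad tends to zero faster than any power of $1/L$.*

Proof: Call a sequence *negligible* if it tends to zero faster than any inverse power of its index.

*Simplices.* Let $S_k(t)$ be the set of nonnegative integer vectors of length $k$ with sum $t$. Mark each point independently with probability $\rho$. Then use the following rule: if $y\in S_k(t-1)$ and all but one of $y+e_1,\dots,y+e_k$ are marked, mark the last one. Say that the simplex *fills* if all its points become marked, and let $q_k(t)<1$ be the probability that it does not. We prove by induction on $k$ that $q_k(t)$ is negligible. For $k=1$ it is zero when $t\ge1$.

Let $k\ge2$. Consider a subsimplex $z+S_k(s)$, where $z\in S_k(t-s)$ and $s<t$, and choose $i$ with $z_i\ge1$. The larger subsimplex $(z-e_i)+S_k(s+1)$ adds one facet, on which the $i$-th coordinate is $z_i-1$. This facet is a copy of $S_{k-1}(s+1)$. Suppose the smaller subsimplex is marked. For every $y\in(z-e_i)+S_k(s)$ with $y_i=z_i-1$, the point $y+e_i$ is then marked. So these $y$ act on the facet exactly as the rule for $S_{k-1}(s+1)$.

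Growing from a single point through disjoint facets gives, for every $t$,

$$1-q_k(t)\ge\rho\prod_{s\ge1}(1-q_{k-1}(s))=:\gamma_k>0.$$

Now let $\ell=\lfloor\sqrt t/2\rfloor$. The simplex $S_k(t)$ contains $\ell$ disjoint subsimplices $z+S_k(\ell)$: take $z_1=0,\ell+1,\dots,(\ell-1)(\ell+1)$, with $z_2=t-\ell-z_1$ and all other coordinates zero. For each of them, fix a chain of facets leading to the whole simplex. The whole simplex fills if one of these subsimplices fills and all these facets fill. Hence

$$q_k(t)\le(1-\gamma_k)^\ell+\ell\sum_{s>\ell}q_{k-1}(s),$$

which is negligible.

*Balls.* Split the sphere of radius $s\ge1$ around the origin into faces according to the signs $+,-,0$ of the coordinates. A nonempty face with $k$ nonzero coordinates is a copy of $S_k(s-k)$. Let $q(s)<1$ be the probability that some face does not fill from its visible sites. By the first part, $q(s)$ is negligible.

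Suppose all sites at distance less than $s$ are marked and all faces fill. Treat the faces in order of decreasing $k$. A site at distance $s-1$ with the sign pattern of the current face has $k$ neighbours in that face. Its other neighbours are closer to the origin or lie in faces with $k+1$ nonzero coordinates, so they are already marked. The forcing rule therefore acts on the face as the simplex rule, and it marks the whole sphere. In particular, every ball is transparent with probability at least $\gamma=\rho\prod_{s\ge1}(1-q(s))>0$.

Let $\ell=\lfloor\sqrt L/2\rfloor$, and consider the centres $y+tu$ for $t=3\ell,6\ell,\dots,3\ell^2$. The balls $D(y+tu,\ell)$ have disjoint closures, so they are transparent independently. If one of them is transparent, and all faces of all larger spheres around its centre fill, then $D(y+tu,t)$ is transparent. Thus

$$p_L\le2d\Big[(1-\gamma)^\ell+\ell\sum_{s>\ell}q(s)\Big],$$

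which is negligible. ∎

The next step is deterministic. Put $R=4L+3$. Fix a site $j$, and count $j$ itself as bad in what follows. Let $\mathcal C_j$ be the set of sites reachable from $j$ through bad sites, with steps of length at most $R$.

**Proposition 5** *If $\mathcal C_j$ is finite, there is a tripod at $j$ whose window lies within distance $R+2L$ of $\mathcal C_j$.*

Proof: Take $j=0$ and write $\mathcal C=\mathcal C_j$. Every bad site within distance $R$ of $\mathcal C$ belongs to $\mathcal C$. For $u=\pm e_i$, define

$$h_u(y)=y\cdot u-\sum_{l\ne i}|y_l|.$$

This function changes by one along each edge. The *cone* with apex $z$ and direction $u$ is $\{y:h_u(y-z)\ge0\}$. Its *surface* is where equality holds, and the rest is its *interior*.

*A transparent set in each cone.* Let $z$ be within distance $R$ of $\mathcal C$. Let $\mathcal E$ be the smallest set that contains $z$ and contains $N[y+u]$ whenever it contains a bad site $y$. If $z$ is good, then $\mathcal E=\{z\}$. If $z$ is bad, all bad sites of $\mathcal E$ are in $\mathcal C$, so $\mathcal E$ lies within distance 2 of $\mathcal C$. In both cases $\mathcal E$ is finite and lies in the cone with apex $z$ and direction $u$.

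Define $A(z,u)$ to consist of the sites $y+u$ for bad $y\in\mathcal E$, together with one transparent ball $D(y+tu,t)$, $t\le L$, for each good $y\in\mathcal E$. This set lies in the interior of the cone. Its closure lies in the cone, contains $z$, and is within distance $2L$ of $\mathcal E$.

To see that $A(z,u)$ is transparent, first mark the closures of its balls. This marks the good sites of $\mathcal E$. Then take the bad sites $y\in\mathcal E$ in order of decreasing $y\cdot u$. Every site of $N[y+u]$ other than $y$ belongs to $\mathcal E$ and has a larger coordinate along $u$, so it is already marked. Thus $y+u$ forces $y$, unless $y$ is already marked. This marks the entire closure.

*The two rooms.* Put $A=A(0,e_1)$ and $A'=A(0,-e_1)$. Their closures are within distance $2L+2$ of $\mathcal C$. Let $Q$ and $Q'$ be the parts of the two cones with apex $0$ and directions $\pm e_1$ that lie within distance $R$ of $\mathcal C$. Then $\bar A\subset Q$, $\bar A'\subset Q'$ and $Q\cap Q'=\{0\}$.

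*The wall.* Let $B$ consist of the sites of $Q$ with a neighbour outside $Q$ and the sites of $Q'$ with a neighbour outside $Q'$. It contains $0$. For $z\in B$, let $u_z=e_2$ if $z_2\ge0$ and $u_z=-e_2$ otherwise. Put

$$F=\bigcup_{z\in B}A(z,u_z).$$

Then $F$ is transparent and $B\subset\bar F$. We check that $F$ avoids $\bar A\cup\bar A'$. Each $z\in B$ falls under at least one of two cases.

First, $z$ may be at distance exactly $R$ from $\mathcal C$. Then $z$ is good, and $A(z,u_z)$ is at distance at least $R-2L=2L+3$ from $\mathcal C$. So it avoids $\bar A\cup\bar A'$.

Second, $z$ may be on the surface of one of the two cones, so that $|z_1|=\sum_{l\ge2}|z_l|$. Every site of $A(z,u_z)$ has the form $z+y$ with $h_{u_z}(y)\ge1$, and

$$\sum_{l\ge2}|z_l+y_l|\ \ge\ \sum_{l\ge2}|z_l|+y\cdot u_z-\sum_{l\ge3}|y_l|\ \ge\ |z_1|+|y_1|+1\ >\ |z_1+y_1|.$$

Such a site lies outside both cones, and hence outside $\bar A\cup\bar A'$.

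Finally put $U=Q\setminus F$ and $U'=Q'\setminus F$. We have verified (T1) and (T2). A site of $U$ with a neighbour outside $U$ either has a neighbour in $F$ or belongs to $B\setminus F$. In both cases it is in $\partial F$. The same holds for $U'$, which proves (T3). The bound on the window follows from the bound on the closures of the sets $A(z,u)$. ∎

The last two propositions lead to our main result.

**Theorem 2** *Fix $d\ge2$, $0<\rho<1$ and $0<\alpha\le\beta$. Let $G$ be the nearest-neighbour graph on $(\mathbb Z/n\mathbb Z)^d$, and let $N=n^d$. There are constants $C$ and $n_0$, depending only on $d,\rho,\alpha,\beta$, such that the following statements hold for $n\ge n_0$.*

*(a) Let each unit be visible independently with probability $\rho$. With probability at least $1-1/N$, the visible set has the following property. For all $T$ and $0<\delta<1/2$, an estimator using $O(N^CT)$ operations achieves*

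$$\mathrm{err}\le N^C\sqrt{\frac{\log(N/\delta)}T}\tag{12}$$

*with probability at least $1-\delta$, for every choice of parameters satisfying (2).*

*(b) There is an $n_0$-periodic visible set of density at most $\rho$ such that, whenever $n_0$ divides $n$, the same guarantee holds with $O(NT)$ operations and*

$$\mathrm{err}\le C\sqrt{\frac{\log(N/\delta)}T}.\tag{13}$$

*(c) Statement (a) also holds if all lattice units are hidden and each, independently with probability $\rho$, is joined to its own visible unit of degree one, called a sensor. The weights and biases of the sensors are unknown, satisfy (2), and are estimated too. Here the probability $1-1/N$ also covers a random colouring of the sensors drawn by the estimator.*

Proof: (a) Lift the visible set periodically to $\mathbb Z^d$. Put $H=(2R+16L+1)^d$. By Proposition 4, we can fix $L$ so that $2H^2p_L\le e^{-1}$. Let $\ell=\lceil2\log N\rceil$.

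Suppose $\mathcal C_j$ has more than $\ell(8L+1)^d$ sites. Take a maximal subset of it that contains $j$ and has all pairwise distances greater than $4L$. Every site of $\mathcal C_j$ is within $4L$ of this subset. The subset therefore has at least $\ell+1$ sites, and it is connected by steps of length at most $R+8L$. It contains a set of exactly $\ell+1$ sites, including $j$, that is connected in the same sense.

There are at most $H^{2\ell}$ such sets, since each is traced by a walk of length $2\ell$ around a spanning tree. For any one of them, the balls of radius $2L$ around its sites are disjoint. For large $n$ their union has diameter less than $n$, so they remain disjoint on the torus. The $\ell$ sites other than $j$ are thus all bad with probability $p_L^\ell$. Hence

$$\Pr\{|\mathcal C_j|>\ell(8L+1)^d\}\le(H^2p_L)^\ell\le N^{-2}.$$

With probability at least $1-1/N$, Proposition 5 now gives at every site a tripod of size and diameter $O(\log N)$. For large $n$, its window projects injectively to the torus, where it is again a tripod. The construction is explicit: goodness is tested by running the forcing rule in balls of bounded size, and each tripod is then built in time polynomial in its size. Theorem 1 with $K=O(\log N)$ gives (12).

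(b) Apply the preceding argument with density $\rho/2$ on one sufficiently large torus, of side $n_0$. By Markov's inequality, the visible density is at most $\rho$ with probability at least $1/2$. So some visible set has density at most $\rho$ and satisfies all the bounds on $|\mathcal C_j|$. Extend it periodically. Its tripods have size bounded independently of $n$ and diameter less than $n_0$. They project to every torus whose side is a multiple of $n_0$. Theorem 1 with constant $K$ gives (13).

(c) Colour each sensor red or blue by a fair coin. The sites carrying sensors of either given colour form an independent random set of density $\rho/2$. Call a site good if it is good for both of these sets. It is bad with probability at most $2p_L$, where $p_L$ is now computed at density $\rho/2$. The bound on $|\mathcal C_j|$ therefore holds as in (a).

Carry out the construction of Proposition 5, using red sites for $A,A'$ and blue sites for $F$. Since $j$ counts as bad, it lies in the closure of none of the balls of $A$ or $A'$, and it can be marked last. These two sets thus do not need a sensor at $j$. Now enlarge the sets as follows:

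- Add to $A$ all sensors attached to $A$ and the red sensors attached to $\partial A\setminus\{j\}$. Do the same for $A'$.
- Add to $F$ all sensors attached to $F$ and the blue sensors attached to $\partial F$.
- Add to $U$ all sensors attached to $U\setminus\{j\}$ that were not added to $F$. Do the same for $U'$.

The boundaries of $A,A',F$ are unchanged, so (T1) holds. The three sets are transparent, because their sensors first force the sites to which they are attached, and the lattice steps then follow. No sensor is added both to $F$ and to $A$ or $A'$: the original $F$ avoids $\bar A\cup\bar A'$, and on common boundary sites the colours differ. This gives (T2). A site of $U$ whose sensor lies outside $U$ is either $j$ or has its sensor in $F$, and the same holds for $U'$. This gives (T3). The windows have at most doubled and the maximum degree is at most $2d+1$, so Theorem 1 applies. ∎

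The theorem also yields the distribution of the data. In (a) and (b), $\mathrm{err}\le\epsilon$ implies that every visible probability is estimated within a factor $\exp(2(d+1)N\epsilon)$. Polynomial time and sample size thus suffice for any inverse polynomial error in total variation.

The assumptions $d\ge2$ and $\alpha>0$ cannot be dropped. Summing out a hidden unit with only two nonzero weights leaves one effective weight between its neighbours and shifts their biases. Its own three parameters are then not identifiable.

## 5 Connection to spectral methods and inverse problems

When $A$, $A'$ and $F$ each have boundary $\{j\}$, their visible units are three independent views of $x_j$. Proposition 3 is then a variant of the spectral method for trees (Chang, 1996; Mossel and Roch, 2006). Recovering hidden marginals from such views and then applying pseudolikelihood is the strategy of Chaganty and Liang (2014), which is the closest earlier work. In a sparsely observed lattice no single unit separates three views. Here the wall $F$ supplies the missing independence, because it lets us condition on its entire hidden boundary by taking linear combinations of visible probabilities.

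Equation (8) is inspired by the theory of injective tensor networks, where an internal index is characterized by operations that can be performed from either of two regions (Molnár et al., 2018). The forcing rule is known as zero forcing (AIM Minimum Rank – Special Graphs Work Group, 2008). It has been used to identify quantum spin networks from their dynamics (Burgarth and Maruyama, 2009). The growth argument of Proposition 4 adapts those of van Enter (1987) and Schonmann (1992) for bootstrap percolation, and its simplex rule for $k=3$ appears in Salo and Schabanel (2023).

Inverse boundary problems also recover hidden couplings, for planar zero-field ferromagnets (Galashin and Pylyavskyy, 2020) and for resistor lattices (Deng and Jin, 2025). They start from exact measurements on the boundary of the network. Theorem 2 starts from finitely many observations of scattered units, and it bounds both the sample size and the running time.

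## 6 Conclusion

Pseudolikelihood estimation extends to lattice Boltzmann machines in which an arbitrarily small fixed fraction of the units is visible. Under the bounds (2), in dimension at least two, a random visible set determines all parameters up to sign flips, and they can be estimated in polynomial time at any temperature. The estimator uses neither a partition function nor a Markov chain.

Our constants are very large when $\rho$ is small, so the result establishes tractability rather than a practical method. We have not determined whether the factor $N^C$ in (12) can be reduced to $N^{o(1)}$. The graph must also be known, and not every visible set of positive density is covered. For example, a widely spaced regular grid admits no forcing step, and efficient estimation from it remains open.

## References

Ackley, D. H., Hinton, G. E., and Sejnowski, T. J. (1985). A learning algorithm for Boltzmann machines. *Cognitive Science*, 9:147–169.

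AIM Minimum Rank – Special Graphs Work Group (2008). Zero forcing sets and the minimum rank of graphs. *Linear Algebra and its Applications*, 428:1628–1648.

Anandkumar, A. and Valluvan, R. (2013). Learning loopy graphical models with latent variables: Efficient methods and guarantees. *Annals of Statistics*, 41:401–435.

Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician*, 24:179–195.

Bogdanov, A., Mossel, E., and Vadhan, S. (2008). The complexity of distinguishing Markov random fields. In *Proc. APPROX-RANDOM*.

Bresler, G., Koehler, F., and Moitra, A. (2019). Learning restricted Boltzmann machines via influence maximization. In *Proc. STOC*.

Bresler, G., Mossel, E., and Sly, A. (2013). Reconstruction of Markov random fields from samples: Some observations and algorithms. *SIAM Journal on Computing*, 42:563–578.

Burgarth, D. and Maruyama, K. (2009). Indirect Hamiltonian identification through a small gateway. *New Journal of Physics*, 11:103019.

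Chaganty, A. T. and Liang, P. (2014). Estimating latent-variable graphical models using moments and likelihoods. In *Proc. ICML*.

Chang, J. T. (1996). Full reconstruction of Markov models on evolutionary trees: Identifiability and consistency. *Mathematical Biosciences*, 137:51–73.

Comets, F. and Gidas, B. (1992). Parameter estimation for Gibbs distributions from partially observed data. *Annals of Applied Probability*, 2:142–170.

Deng, M. and Jin, B. (2025). On the uniqueness of the discrete Calderón problem on multi-dimensional lattices. arXiv:2509.18203.

Galashin, P. and Pylyavskyy, P. (2020). Ising model and the positive orthogonal Grassmannian. *Duke Mathematical Journal*, 169:1877–1942.

Goel, S., Kane, D. M., and Klivans, A. R. (2019). Learning Ising models with independent failures. In *Proc. COLT*.

Hyvärinen, A. (2006). Consistency of pseudolikelihood estimation of fully visible Boltzmann machines. *Neural Computation*, 18:2283–2292.

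Klivans, A. R. and Meka, R. (2017). Learning graphical models using multiplicative weights. In *Proc. FOCS*.

Molnár, A., Garre-Rubio, J., Pérez-García, D., Schuch, N., and Cirac, J. I. (2018). Normal projected entangled pair states generating the same state. *New Journal of Physics*, 20:113017.

Mossel, E. and Roch, S. (2006). Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 16:583–614.

Salo, V. and Schabanel, J. (2023). Triangle solitaire. In *Proc. AUTOMATA*.

Schonmann, R. H. (1992). On the behavior of some cellular automata related to bootstrap percolation. *Annals of Probability*, 20:174–193.

van Enter, A. C. D. (1987). Proof of Straley's argument for bootstrap percolation. *Journal of Statistical Physics*, 48:943–945.

Vuffray, M., Misra, S., Lokhov, A. Y., and Chertkov, M. (2016). Interaction screening: Efficient and sample-optimal learning of Ising models. In *Advances in Neural Information Processing Systems 29*.
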